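# The price of limited memory in equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Subspace SQP methods try to save storage and constraint gradient evaluations at the same time. We prove that in the worst case these two savings exclude each other, already for $m$ orthonormal linear constraints in $n\ge 8m$ variables. The results cover all randomized methods that obtain constraint gradients one at a time and keep $S$ bits between evaluations. Let $\beta=1+S/(mn)$, and suppose that $S$ suffices to hold a few vectors. For strongly convex objectives with condition number at most 3, the optimal number of evaluations is $\Theta(m\Lambda/\beta)$, where $\Lambda=\log_2(1/\epsilon)$ and $136\beta\le\Lambda\le m$. For $L$-smooth nonconvex objectives with initial gap $\Delta$, it is of order $2^{-\Theta(\beta)}m\Lambda$, where $\Lambda=L\Delta/\epsilon^2$, $2^{600\beta}\le\Lambda\le m$ and $n\ge\Lambda\ln(m\Lambda)$. The nonconvex lower bound extends to $\Lambda>m$ with a logarithmic loss. Thus, in the stated ranges, $mn$ bits give only a constant-factor gain over re-evaluating the whole Jacobian at every step, whereas an accurately stored Jacobian reduces the cost to $O(m+\Lambda)$.

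**Keywords** Equality constrained optimization · Subspace techniques · Limited memory · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C06 · 90C60 · 68Q17

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_j(x)=0,\quad j=1,\dots,m, \tag{1}$$

with smooth functions and with both $n$ and $m$ large. Sequential quadratic programming (SQP) [4] minimizes a quadratic model subject to all $m$ linearized constraints. Each step therefore involves the whole Jacobian $A_k=[\nabla c_1(x_k),\dots,\nabla c_m(x_k)]$.

Yuan [19,20] proposed to replace this subproblem by one of low dimension. Grapiglia et al. [10] gave a trust region method of this kind, whose subspace grows during the run. Lee, Jung, Yuan and Yun [11] keep the dimension bounded by solving

$$\min_z\ \nabla f(x_k)^TQ_kz+\tfrac12z^TQ_k^TB_kQ_kz\quad\text{subject to}\quad P_k^T\big(A_k^TQ_kz+c(x_k)\big)=0. \tag{2}$$

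Here $B_k$ is a limited-memory BFGS matrix, $P_k$ selects the $\bar m$ most violated constraints, and $Q_k$ has $O(\bar m)$ columns. The method stores few vectors and uses few constraint gradients. In their experiments it has cheaper iterations than SQP on the large problems with many constraints, but it takes more of them. They leave other choices of subspace for future work.

This raises a question about the whole approach. Can any choice of subspaces and constraints keep the storage small and also reduce the total number of constraint gradients? For linear constraints, each saving is easy to obtain separately. If the projected gradient method needs $\Lambda$ steps, one can store the Jacobian and use $O(m+\Lambda)$ evaluations. Alternatively, one can store a few vectors and use $O(m\Lambda)$ evaluations.

We show that the second method is optimal, up to a constant, until the memory reaches one bit for each entry of the Jacobian. We also determine how the cost falls beyond that point. Suppose that constraint gradients are obtained individually, and count an evaluation of the vector $c(x)$ as $m$ evaluations. Let the memory be $S$ bits, enough for a few vectors, and put $\beta=1+S/(mn)$. For orthonormal linear constraints, $n\ge8m$ and $\Lambda\le m$, the results are as follows.

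| Objective | $\Lambda$ | Further conditions | Optimal order of evaluations |
|---|---|---|---|
| strongly convex, condition number $\le3$ | $\log_2(1/\epsilon)$ | $\Lambda\ge136\beta$ | $m\Lambda/\beta$ |
| $L$-smooth, initial gap $\Delta$ | $L\Delta/\epsilon^2$ | $\Lambda\ge2^{600\beta}$, $n\ge\Lambda\ln(m\Lambda)$ | $2^{-\Theta(\beta)}m\Lambda$ |

In the nonconvex case, limited memory can thus cost a factor of order $m$. The lower bounds place no restriction on the form of the steps, and they also hold for larger classes with nonlinear constraints. The constants are large and have not been optimized.

The study of memory in first-order optimization was proposed by Woodworth and Srebro [17]. For nonsmooth convex minimization, lower bounds were proved by Marsden et al. [12], Blanchard et al. [3] and Chen and Peng [7], and were strengthened by Menart et al. [13]. For example, [7] shows that $n^{2-\gamma}$ bits force $n^{1+\gamma/6-o(1)}$ queries at quasi-polynomially small accuracy. Blanchard [2] and Yu and Blanchard [18] obtained much larger gaps for feasibility problems with a separation oracle. These results do not address smooth problems with well-conditioned constraints, for which we know of no published bound of the kind above.

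The closest technique is that of Chen and Peng [7]. In their correlated orthogonal vector game, a player uses a stored message and some rows of an $(n/2)\times n$ matrix to find a very accurate null vector correlated with a given vector. They show that a short message forces $n^{1-o(1)}$ rows to be read. Our Lemma 1 concerns a related projection problem. It gives $\Omega(m)$ rows already at constant accuracy, allows exact constraint values, and identifies the memory threshold up to a constant. We also borrow the division of a computation into stages from Borodin and Cook [5], the selection of a frequently used set of queries from cell sampling [15], and the use of randomly hidden chains from Carmon et al. [6].

Section 2 defines the computational model, and Sect. 3 gives an algorithm with its upper bounds. The lower bounds are proved in Sect. 4 and applied to subspace SQP methods in Sect. 5. Section 6 concludes.

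## 2 Limited-memory methods for equality constrained optimization

All norms are Euclidean or spectral. A method learns about (1) through three kinds of calls, each at a point $x$ of its choice:

- an *objective call* returns $f(x)$ and $\nabla f(x)$;
- a *gradient call* returns $c_j(x)$ and $\nabla c_j(x)$ for one chosen index $j$;
- a *residual call* returns the whole vector $c(x)$.

The answers are exact. One residual call is enough to identify the most violated constraints.

As in [7,12], a *method with $S$ bits* has a state in $\{0,1\}^S$, initially fixed. The state determines the next call or the decision to stop. The state and the answer together determine the next state. These rules are arbitrary measurable maps. They may depend on the parameters of the problem class and on a random seed, which is not charged to the memory. The returned point is that of the last objective call, a convention that costs at most one call.

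Throughout the paper we make the following assumptions.

**Assumption 1** The constraints are $c(x)=A^Tx$, where $A\in\mathbb R^{n\times m}$ and $A^TA=I$.

**Assumption 2** The sizes satisfy $m\ge8$, $n\ge8m$ and $S\ge n$.

Let $\Pi=I-AA^T$ be the projector onto the feasible subspace. We consider two classes of objectives.

*Case I.* The function $f$ is $C^2$, with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and $\|\nabla f(0)\|\le2$. A point is *acceptable* if it lies within $\epsilon\le\frac12$ of the solution $x_*$. We put $\Lambda=\log_2(1/\epsilon)$.

*Case II.* The gradient of $f$ is $L$-Lipschitz and $f(0)-\inf_{\mathbb R^n}f\le\Delta$. A point is *acceptable* if it satisfies the approximate KKT conditions

$$\min_\lambda\|\nabla f(x)+A\lambda\|=\|\Pi\nabla f(x)\|\le\epsilon,\qquad L\|c(x)\|\le\epsilon .$$

We put $\Lambda=L\Delta/\epsilon^2$ and assume $\Lambda\ge1$. By rescaling $x$ and $f$, we may give $L$ and $\epsilon$ any positive values without changing $\Lambda$.

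A method *solves* a case with budgets $N_f,N_g,N_c$ if, on every problem of the class, it makes at most these numbers of objective, gradient and residual calls, and returns an acceptable point with probability at least $2/3$. We write

$$\beta=1+\frac S{mn},\qquad w=\frac mn\min\Big\{m,\frac Sn\Big\}.$$

The lower bounds charge a residual call only $w$, which is less than $m$.

## 3 A projected gradient method with a rounded Jacobian

The updates $z\leftarrow z-(\nabla c_j^Tz)\nabla c_j$, $j=1,\dots,m$, turn a vector $z$ into $\Pi z$. We call this a *sweep*. It takes $m$ gradient calls and stores one vector. The following algorithm uses a rounded Jacobian between sweeps, in the manner of iterative refinement [14]. In Case II we first rescale so that $L=\epsilon=1$.

**Algorithm 1** *(Projected gradient method with a rounded Jacobian)*

*Step 1* Choose a cycle length $K$ and a tolerance $\eta$, and set $x_0=0$. If $K>1$, read the constraint gradients once and store a rounded matrix $\tilde A$, so that $\tilde\Pi=I-\tilde A\tilde A^T$ satisfies $\|\tilde\Pi-\Pi\|\le\eta$.

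*Step 2* Evaluate $\nabla f(x_0)$ and compute $\bar g=\Pi\nabla f(x_0)$ by a sweep.

*Step 3* For $i=0,\dots,K-1$, set
$$x_{i+1}=x_i-\bar g-\tilde\Pi\big(\nabla f(x_i)-\nabla f(x_0)\big).$$

*Step 4* Replace $x_0$ by $\Pi x_K$, computed by a sweep, and return to Step 2.

For $K=1$ the matrix $\tilde\Pi$ is not needed. The parameters, the number of cycles and the returned point are specified in the proof below.

**Theorem 1** *There is an absolute constant $C\ge1$ for which Algorithm 1 can be run with $S$ bits, $N_c=0$ and $N_f\le C\Lambda$, so that it solves*

1. *Case I with $N_g\le Cm(1+\Lambda/\beta)$, provided $S\ge Cn(\Lambda+\ln n)$;*
2. *Case II with $N_g\le Cm(1+2^{-\beta/C}\Lambda)$, provided $S\ge Cn\ln(n\Lambda)$.*

*Proof* An $n\times m$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt n)$ with probability at least $9/10$ [16, Theorem 4.4.5]. Round the entries of $A$ independently and without bias to a grid whose mesh is a small constant times $\eta/\sqrt n$. The requirement of Step 1 then holds with probability at least $9/10$, and we assume that it does. A volume comparison shows that the ball of radius 2 contains $(O(1)/\eta)^n$ grid points. Hence $\tilde A$ takes $O(mn\ln(1/\eta))$ bits.

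Let $\eta=\zeta/(16K^3)$ with $0<\zeta\le\frac12$. Round the working vectors so finely that each sweep, and each update in Step 3, has total rounding error at most $\nu$. Within a cycle, put

$$D=\max_{i\le K}\|x_i-x_0\|,\qquad \alpha=2\eta D+\nu .$$

Since $\nabla f$ is 2-Lipschitz in both cases,

$$x_{i+1}=x_i-\Pi\nabla f(x_i)+r_i,\qquad\|r_i\|\le\alpha .$$

Let $\hat x_i=\Pi x_i$, $\hat g_i=\Pi\nabla f(\hat x_i)$ and $\Gamma=\max_{i<K}\|\hat g_i\|$. For $i<K$ we have $\|x_i-\hat x_i\|\le\nu+i\alpha\le K\alpha$. Therefore

$$\hat x_{i+1}=\hat x_i-\hat g_i+\hat r_i,\qquad \Pi\hat r_i=\hat r_i,\qquad\|\hat r_i\|\le3K\alpha .$$

It follows that $D\le K\Gamma+4K^2\alpha$, and so $\alpha\le4\eta K\Gamma+2\nu$. We include the projected rounding error of Step 4 in $\hat r_{K-1}$, so that $\hat x_K$ becomes the next cycle's $\hat x_0$. Then

$$E:=\sum_{i<K}\|\hat r_i\|\le\zeta\Gamma+7K^2\nu. \tag{3}$$

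In Case I take $\zeta=2^{-K}/6$ and $\nu=\epsilon/(120K^2)$. On the feasible subspace, the map $x\mapsto x-\Pi\nabla f(x)$ contracts distances by the factor $\frac12$ and fixes $x_*$. Thus $\Gamma\le\frac32(\|\hat x_0-x_*\|+E)$, and (3) gives $E\le3\zeta\|\hat x_0-x_*\|+14K^2\nu$. Consequently,

$$\|\hat x_K-x_*\|\le(3/4)^K\|\hat x_0-x_*\|+14K^2\nu .$$

Strong convexity gives $\|x_*\|\le4$. The point reached after $\lceil3(\Lambda+3)/K\rceil$ cycles is therefore acceptable.

In Case II take $\zeta=\frac12$ and $\nu=1/(200K^2)$. Smoothness gives

$$f(\hat x_{i+1})\le f(\hat x_i)-\tfrac12\|\hat g_i\|^2+\tfrac12\|\hat r_i\|^2 .$$

By (3), a cycle decreases $f$ by at least $\frac14\sum_{i<K}\|\hat g_i\|^2-49K^4\nu^2$. Over $\lceil100\Lambda/K\rceil$ cycles, the sum of all $\|\hat g_i\|^2$ is thus at most $5\Lambda$. Stop at a uniformly random step, chosen in advance, and return its iterate after one more sweep. By Markov's inequality, $\|\hat g_i\|\le\frac12$ at that step with probability at least $4/5$, and the returned point is then acceptable. The total failure probability is at most $3/10$.

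For $K\le\Lambda$, these estimates bound the working vectors by a constant in Case I and by a polynomial in $\Lambda$ in Case II, where $\|\nabla f(0)\|^2\le2\Lambda$. So the working vectors and counters fit in $S/2$ bits. Choose the largest $K\le\Lambda$ for which $\tilde A$ fits in the other half, or $K=1$ if there is none. For $K\ge2$, the matrix takes $O(mnK)$ bits in Case I and $O(mn\ln K)$ bits in Case II. There are $O(\Lambda/K)$ cycles with $2m$ gradient calls each, which gives the stated bounds. □

## 4 Lower bound analysis

We first show that a method with limited memory cannot project a new vector without reading a constant fraction of the constraint gradients. We then construct objectives that require many projections in succession.

Let $d\ge4m$, and write $\mathbb R^d=E_1\oplus E_2$, where $E_1$ is spanned by the coordinate vectors $e_1,\dots,e_m$ and $E_2=E_1^\perp$. Let $R$ be a uniformly distributed orthogonal $d\times d$ matrix. The constraint gradients will be $Re_1,\dots,Re_m$. A *random pair* $(a,b)$ consists of uniform unit vectors $a\in E_1$ and $b\in E_2$, independent of each other and of $R$. It defines

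$$v=R(a+b),\qquad u=Rb ,$$

so that $u$ is the projection of $v$ onto the feasible subspace.

We use the following consequence of [8, Lemma 2.2]. If $\omega$ is a uniform unit vector in a space of dimension at most $p$, and $Y$ is a subspace of dimension at least $p/2$, then

$$\Pr\big(\|\mathrm{proj}_Y\,\omega\|\le s\big)\le(2es^2)^{p/4}\qquad\text{for all }s>0. \tag{4}$$

Fix an integer $h\ge0$ and a tolerance $\delta>0$. A *probe* consists of a deterministic procedure and a fixed subspace $W=W_1\oplus W_2$, where $W_i\subset E_i$ and $\dim W_i\le m/4$. The procedure receives $v$ and the restriction $R|_W$. It may ask for at most $h$ products $R^Ty$, with the vectors $y$ chosen adaptively. It *succeeds* if it outputs a vector within $\delta$ of $u$.

**Lemma 1** *Suppose that $\delta\le2^{-44}$ and that an integer $k\ge1$ satisfies*

$$k\le m/4,\qquad k(h+1)\le d/4,\qquad S\le\tfrac18kd\log_2(1/\delta).$$

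*For each $\sigma\in\{0,1\}^S$, let $\mathcal P_\sigma$ be a set of at most $8^m$ probes. Then, for every measurable map $R\mapsto\sigma(R)$, the probability that some probe in $\mathcal P_{\sigma(R)}$ succeeds on a random pair is at most $1/20$.*

*Proof* Put $\gamma=2^{-10}$. Call $k$ pairs $(a_i,b_i)$ *separated* for a probe if, for every $i$,

$$\operatorname{dist}\big(a_i,W_1+\operatorname{span}\{a_j\}_{j<i}\big)\ge\gamma,\qquad \operatorname{dist}\big(b_i,W_2+\operatorname{span}\{b_j\}_{j<i}\big)\ge\gamma. \tag{5}$$

First we show that, for a fixed probe and fixed separated pairs,

$$\Pr_R(\text{the probe succeeds on all $k$ pairs})\le\delta^{kd/4}. \tag{6}$$

Let $V=W+\operatorname{span}\{a_i+b_i\}_{i\le k}$. Let $b_i'$ be the projection of $b_i$ onto $V^\perp$, and let $\gamma_i$ be its distance from $\operatorname{span}\{b_j'\}_{j<i}$. After projection onto $W^\perp$, the $2k$ vectors $a_i,b_i$ span a parallelepiped of volume at least $\gamma^{2k}$. Replacing each $a_i$ by $a_i+b_i$ preserves this volume. Since $\|a_i+b_i\|=\sqrt2$, Gram–Schmidt orthogonalization bounds the volume by $2^{k/2}\prod_i\gamma_i$. Hence

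$$\prod_{i=1}^k\gamma_i^2\ge(\gamma^4/2)^k. \tag{7}$$

Condition on $R|_V$, which determines the inputs of all $k$ runs of the probe. Perform these runs, and also apply $R^T$ to each output. This takes at most $k(h+1)$ products. By orthogonalizing the queries and adding dummy ones, we may assume that there are exactly $k(h+1)$ of them, and that they are orthonormal and orthogonal to $RV$.

By rotational invariance, each answer is conditionally uniform among the unit vectors orthogonal to $V$ and to the earlier answers; see also [9] for arguments of this kind. The span $X$ of the answers is therefore a uniformly distributed subspace of $V^\perp$ of dimension $k(h+1)$. Success on all pairs implies $\operatorname{dist}(b_i',X)\le\delta$ for every $i$.

To bound the probability of this event, fix $X$ and rotate the vectors $b_i'$ by a uniform orthogonal map $O$ of $V^\perp$. Given $Ob_1',\dots,Ob_{i-1}'$, the component of $Ob_i'$ orthogonal to them is $\gamma_i\omega$, with $\omega$ uniform on the unit sphere of their orthogonal complement in $V^\perp$. The vectors of $V^\perp$ orthogonal to them and to $X$ form a space $Y$ with

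$$\dim Y\ge d-(m/2+k)-k-k(h+1)\ge d/2 .$$

Moreover, $\operatorname{dist}(Ob_i',X)\ge\gamma_i\|\mathrm{proj}_Y\,\omega\|$. By (4) and (7), the probability in (6) is at most

$$\prod_{i=1}^k\big(2e\delta^2/\gamma_i^2\big)^{d/4}\le\big(4e\delta^2/\gamma^4\big)^{kd/4}\le\delta^{kd/4}.$$

This proves (6).

Now call $R$ *good* if, conditionally on $R$, some probe in $\mathcal P_{\sigma(R)}$ succeeds with probability at least $1/40$. The successful probe may depend on the pair. Nevertheless, for each good $R$ there is a single probe with success probability at least $8^{-m}/40$.

Run this probe on $k$ independent random pairs. Given the earlier pairs, (4) shows that (5) fails at index $i$ with probability at most $2\cdot16^{-m}$. Since $m\ge8$, the probability that the pairs are separated and that the probe succeeds on all of them is at least

$$\big(8^{-m}/40-2\cdot16^{-m}\big)^k\ge16^{-mk}.$$

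There are at most $2^S8^m$ probes in total. Averaging over $R$ and using (6), we obtain

$$\Pr(R\text{ is good})\le2^S8^m16^{mk}\delta^{kd/4}\le2^{7mk}\delta^{kd/8}\le2^{-15kd/4}<1/40 .$$

The matrices that are not good contribute at most another $1/40$. □

Next we apply the lemma to a sequence of projections. Let $n/2\le d\le n$, write $x=(y,z)$ with $y\in\mathbb R^d$, and set $c_j(x)=(Re_j)^Ty$. From now on,

$$\delta=2^{-128\beta},\qquad k=\Big\lceil\frac S{16\beta d}\Big\rceil,\qquad h=\Big\lfloor\frac d{4k}\Big\rfloor-1 .$$

We have $S/(16\beta d)\le\frac18\min\{m,S/n\}$. Together with Assumption 2, this shows that the hypotheses of Lemma 1 hold and that

$$\frac m{h+1}\le\frac{8mk}d\le32w. \tag{8}$$

Take independent random pairs $(a_t,b_t)$, $t=1,\dots,T$, with associated vectors $u_t,v_t$. Let $\xi$ be an auxiliary random variable, independent of these pairs and of $R$. A *staged problem* consists of functions $f_1,\dots,f_{T+1}$ and maps $U_1,\dots,U_T:\mathbb R^n\to\mathbb R^d$. For $t\le T$, the function $f_t$ is determined by $\xi$, $v_t$ and $(u_s,v_s)_{s<t}$, and the map $U_t$ is determined by $(u_s)_{s<t}$. A point $x$ *hits* stage $t$ if $\|U_t(x)-u_t\|\le\delta$.

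The *staged run* of a method starts with $t=1$ and answers constraint calls correctly. When an objective call is made at $x$, the index $t$ is increased for as long as $t\le T$ and $x$ hits stage $t$. The call is then answered with $f_t$. The run is cut off before any budget is exceeded. Stage $t$ is *completed* when the index passes $t$.

**Lemma 2** *Suppose that a staged problem and an integer $q\ge0$ satisfy one of the following conditions.*

*(a) $T\le m/8$ and $q=2^m-1$.*

*(b) $q\le m/8$, $\sum_{i\le q}\binom Ti\le2^m$, and $U_t(x)=y$. Moreover, for $t\le T$, the answer $(f_t(x),\nabla f_t(x))$ involves at most one earlier pair $(u_s,v_s)$, whose index is determined by $x$ and $\xi$.*

*If the staged run of a deterministic method with $S$ bits completes all stages with probability greater than $1/10$, then*

$$8N_g+\frac m{q+1}N_f+32wN_c\ge\frac{mT}2. \tag{9}$$

*Proof* Call a stage *cheap* if it is completed and if at most $m/8$ gradient calls, $q$ objective calls and $h$ residual calls are answered during it. Fix $t$, and condition on $\xi$ and $(a_s,b_s)_{s<t}$. The state of the method when stage $t$ begins, before any pending call is answered, does not depend on $(a_t,b_t)$. It is thus a function $\sigma(R)$, which we define arbitrarily if the stage is not reached.

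For each state $\sigma$ we define probes indexed by triples $(J,I,i)$. Here $J\subset\{1,\dots,m\}$ has at most $m/8$ elements, and $0\le i\le q$. Under (a), $I=\{1,\dots,t-1\}$. Under (b), $I$ is any subset of $\{1,\dots,t-1\}$ with at most $q$ elements. There are at most $8^m$ triples. Put

$$W_1=\operatorname{span}\{e_j,a_s:j\in J,\ s\in I\},\qquad W_2=\operatorname{span}\{b_s:s\in I\}.$$

The probe simulates the method from the state $\sigma$. It answers gradient calls from $R|_W$, and residual calls by the first $m$ entries of $R^Ty$. It answers the first $i$ objective calls with $f_t$, using $v_t$ and $R|_W$. At the next objective call, made at $x$, it outputs $U_t(x)$. It outputs zero if it lacks the required data, exceeds the limits of a cheap stage, or the method stops.

If stage $t$ is cheap, one of the probes for $\sigma(R)$ reproduces it and succeeds. By Lemma 1, each stage is cheap with probability at most $1/20$. By Markov's inequality, the probability that at least $T/2$ stages are cheap is at most $1/10$.

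Hence some run completes all stages and has at least $T/2$ stages that are not cheap. In each of these, the numbers $n_g,n_f,n_c$ of answered calls satisfy

$$8n_g+\frac m{q+1}n_f+\frac m{h+1}n_c\ge m .$$

Summing and using (8) gives (9). □

To check condition (b), we will use the inequality

$$\sum_{i\le q}\binom Ti\le2^m\qquad\text{if }T\le M\text{ and }q\le\frac m{8\ln(e+M/m)}. \tag{10}$$

Indeed, with $s=1/(4e+4M/m)$, the sum is at most $s^{-q}e^{sT}\le e^{0.3m+0.25m}\le 2^m$.

Both constructions below use the cutoff $\Psi(x)=\psi(\|x\|)$. Here $\psi=1$ on $[0,\frac12]$, $\psi=0$ on $[1,\infty)$, and $\psi$ is the $C^2$ quintic interpolant in between. In every dimension, $0\le\Psi\le1$, $\|\nabla\Psi\|\le25$ and $\|\nabla^2\Psi\|\le25$.

### 4.1 Case I: Strongly convex objective

We place the stages in nested balls. The center of each ball is found by projecting a vector revealed in the preceding one.

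**Theorem 2** *Suppose that $\Lambda=\log_2(1/\epsilon)\ge136\beta$ and $S\ge n\Lambda$. Every method with $S$ bits that solves Case I with $N_f\le2^{m-2}$ satisfies*

$$N_g+wN_c\ge2^{-16}\,\frac{m\Lambda}\beta .$$

*Proof* Take $d=n$ and $T=\lfloor\Lambda/(136\beta)\rfloor$. Since $\beta\ge\Lambda/m$, we have $1\le T\le m/8$. Define

$$\alpha_t=(2^{-8}\delta)^{t-1},\qquad\rho_t=2^8\alpha_t,\qquad\bar x_0=0,\qquad\bar x_t=\bar x_{t-1}+\alpha_tu_t ,$$

and

$$f_t(x)=\frac12\|x\|^2-\sum_{s=1}^t\alpha_s\Psi\Big(\frac{x-\bar x_{s-1}}{\rho_s}\Big)\,v_s^T(x-\bar x_{s-1}),\qquad f=f_{T+1}=f_T .$$

Let $\mathcal B_t$, $t\le T+1$, be the closed ball with center $\bar x_{t-1}$ and radius $\rho_t$. Every point of $\mathcal B_{t+1}$ lies within $2\alpha_t<\rho_t/2$ of $\bar x_{t-1}$.

The Hessian of the $s$-th term of the sum vanishes outside the shell $\rho_s/2<\|x-\bar x_{s-1}\|<\rho_s$. On this shell its norm is at most $75\sqrt2\,\alpha_s/\rho_s<\frac12$. The shells are disjoint and $\nabla f(0)=-v_1$, so $f$ belongs to Case I.

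All cutoffs equal one near $\bar x_T$. Hence

$$\nabla f(\bar x_T)=\bar x_T-\sum_{t=1}^T\alpha_tv_t=-\sum_{t=1}^T\alpha_tRa_t ,$$

which lies in the range of $A$. As $\bar x_T$ is feasible, it is the solution $x_*$.

Set $U_t(x)=(x-\bar x_{t-1})/\alpha_t$. A point hits stage $t$ exactly when it lies in $\mathcal B_{t+1}$, and $f=f_t$ outside this ball. The staged run thus coincides with the actual run. Since $\rho_{T+1}\ge2^{-136\beta T}\ge\epsilon$, an acceptable point hits every stage.

By averaging, fix a seed for which the method succeeds with probability at least $2/3$ on this random problem. Lemma 2(a) and the bound on $N_f$ give

$$8N_g+32wN_c\ge mT/2-m/4\ge mT/4 .$$

The result follows from $T\ge\Lambda/(272\beta)$. □

### 4.2 Case II: Nonconvex objective

To obtain order $\epsilon^{-2}$ stages, we must keep all stages at the same scale. We record the completion of each stage in its own small block of variables. For a unit vector $\xi\in\mathbb R^p$, define

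$$G_\xi(z)=\tfrac12\|z\|^2-\Phi(2\xi^Tz-\|z\|),\qquad\Phi(s)=\begin{cases}0,&s\le0,\\ s^2,&0\le s\le\frac12,\\ s-\frac14,&s\ge\frac12.\end{cases}$$

Outside the open cone $\mathcal C_\xi=\{z:2\xi^Tz>\|z\|\}$, the value and gradient of $G_\xi$ are those of $\frac12\|z\|^2$.

**Lemma 3** *The function $G_\xi$ has the following properties.*

1. *$G_\xi\ge-\frac14$, and $\nabla G_\xi$ is 21-Lipschitz.*
2. *$\|\nabla G_\xi(z)\|\ge\min\{\|z\|,\|z-\xi\|\}$.*
3. *If $\|z\|\le\frac12$ and $\mu>0$, then $\|\nabla G_\xi(z)-\mu\xi\|\ge\mu/2$.*

*Proof* The gradient vanishes at $z=0$, where parts 2 and 3 are immediate. For $z\ne0$, put $\rho=\|z\|$, $\hat z=z/\rho$, $\kappa=\xi^T\hat z$, $s=\rho(2\kappa-1)$ and $\phi=\Phi'(s)$. Then $s\le\xi^Tz\le\rho$, $0\le\phi\le2\rho$, and

$$\nabla G_\xi(z)=(\rho+\phi)\hat z-2\phi\xi .$$

We have $G_\xi(z)\ge\frac12\rho^2-\Phi(\rho)\ge-\frac14$. The gradient is continuous, and it is locally Lipschitz away from zero. Almost everywhere its derivative is

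$$I-\Phi''(s)(2\xi-\hat z)(2\xi-\hat z)^T+(\phi/\rho)(I-\hat z\hat z^T),$$

whose norm is at most $1+18+2$. This proves part 1.

Next,

$$\|\nabla G_\xi(z)\|^2=(\rho-\phi)^2+4\phi(\rho+\phi)(1-\kappa)\ge\rho^2+\phi^2-2\phi s .$$

For $s\le\frac12$ the last expression equals $\rho^2$. For $s>\frac12$ it equals $\rho^2+1-2s\ge\|z-\xi\|^2$. This proves part 2.

The vector in part 3 is $(\rho+\phi)\hat z-(2\phi+\mu)\xi$. If $\kappa\ge\frac34$, then $\phi=2s\ge\rho$, and its norm is at least $\mu$. If $\kappa<\frac34$, the distance from $\xi$ to the ray through $\hat z$ is at least $\frac12$, so its norm is at least $\mu/2$. □

**Theorem 3** *Suppose that $\Lambda=L\Delta/\epsilon^2\ge2^{600\beta}$ and $n\ge\Lambda\ln(m\Lambda)$, and let $\ell=\ln(e+\Lambda/m)$. Every method with $S$ bits that solves Case II satisfies*

$$N_g+\ell N_f+wN_c\ge2^{-600\beta-7}\,m\Lambda .$$

*Proof* Set

$$T=\lfloor2^{-600\beta}\Lambda\rfloor,\qquad p=\lceil8\ln(10mT^2)\rceil,\qquad\theta=10^{-4},\qquad\tau=\delta^2/200 .$$

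We may assume $N_f\le mT$, since otherwise the conclusion holds. Rescale so that $L=22$ and $\epsilon=\theta\tau/4$. Then $\Delta=\Lambda\epsilon^2/22\ge2^{-51}\delta^4\Lambda\ge T$.

The hypothesis on $n$ gives $Tp\le n/2$. Let $d=n-Tp$, and write $x=(y,z_1,\dots,z_T)$ with $z_t\in\mathbb R^p$. Let $\xi=(\xi_1,\dots,\xi_T)$ consist of independent uniform unit vectors in $\mathbb R^p$.

Fix a $C^2$ function $H$ with $H(s)=s$ for $|s|\le2$, and with $|H|\le3$, $0\le H'\le1$ and $|H''|\le1$ everywhere. Define

$$\chi_t(z)=\Psi\big(4(z_1-\xi_1,\dots,z_{t-1}-\xi_{t-1},z_t)\big),$$

$$\varphi_t(x)=H(v_t^Ty)+\tau\,\Psi\Big(\frac{y-u_t}\delta\Big)\,\xi_t^Tz_t,$$

$$f(x)=\sum_{t=1}^TG_{\xi_t}(z_t)+\theta\Big(\frac12\|y\|^2-\sum_{t=1}^T\chi_t(z)\varphi_t(x)\Big).$$

The factor $\chi_t$ selects the first unfinished block. On the feasible subspace, the first term of $\varphi_t$ draws $y$ to $u_t$. There the second term reveals $\xi_t$ and pushes $z_t$ towards it.

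First we check that $f$ belongs to Case II. The support of $\chi_t$ requires $\|z_t\|\le\frac14$, while the supports of later factors require $\|z_t-\xi_t\|\le\frac14$. So the supports are disjoint. On the support of $\chi_t$,

$$\|\nabla\chi_t\|\le100,\quad\|\nabla^2\chi_t\|\le400,\quad|\varphi_t|\le4,\quad\|\nabla\varphi_t\|\le2,\quad\|\nabla^2\varphi_t\|\le3 .$$

It follows that

$$\Big\|\nabla_z\sum_t\chi_t\varphi_t\Big\|\le401,\qquad\Big\|\nabla^2\sum_t\chi_t\varphi_t\Big\|\le2003. \tag{11}$$

By Lemma 3, $\nabla f$ is 22-Lipschitz. Also $f(0)=0$ and $f\ge-T/4-4\theta\ge-\Delta$.

Next we show that every acceptable point satisfies

$$z_T\in\mathcal C_{\xi_T}. \tag{12}$$

The constraints do not involve $z$, so $\|\nabla_zf(x)\|\le\epsilon$. By (11) and part 2 of Lemma 3, there is a point $\bar z$ with $\bar z_t\in\{0,\xi_t\}$ for all $t$ and

$$\|z-\bar z\|\le\epsilon+401\theta<\tfrac18 .$$

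Suppose that some block of $\bar z$ is zero, and let $t$ be the first such index. Near $z$, the factor $\chi_t$ equals one and all the others vanish. The $y$-gradient of the second term of $\varphi_t$ has norm at most $25\tau/(8\delta)=\delta/64$. The projection of $v_t$ onto the feasible subspace is $u_t$, and the distance from $y$ to that subspace is $\|c(x)\|\le\epsilon$. Thus acceptability gives

$$\|y-H'(v_t^Ty)u_t\|\le\epsilon+\epsilon/\theta+\delta/64<\delta/2 .$$

Since $v_t^Tu_t=1$, this implies $|v_t^Ty|<2$. Hence $H'(v_t^Ty)=1$ and $\|y-u_t\|<\delta/2$. Consequently,

$$\nabla_{z_t}f(x)=\nabla G_{\xi_t}(z_t)-\theta\tau\xi_t .$$

By part 3 of Lemma 3, this vector has norm at least $\theta\tau/2>\epsilon$, a contradiction. Therefore $\|z_T-\xi_T\|<\frac18$. The closed ball of radius $\frac14$ about any $\xi_t$ lies in $\mathcal C_{\xi_t}$, so (12) follows.

We now define the staged problem. Let $U_t(x)=y$ and $f_{T+1}=f$. For $t\le T$, obtain $f_t$ from $f$ by three changes: replace $G_{\xi_s}(z_s)$ by $\frac12\|z_s\|^2$ for $s\ge t$, delete $\chi_s\varphi_s$ for $s>t$, and delete the second term of $\varphi_t$. Then $f_t$ depends only on $v_t$ and $(\xi_s,u_s,v_s)_{s<t}$. The supports of the $\chi_s$ are disjoint and are determined by $\xi$. By (10), condition (b) of Lemma 2 holds with $q=\lfloor m/(8\ell)\rfloor$.

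If $x$ does not hit stage $t$, and $z_s\notin\mathcal C_{\xi_s}$ for all $s\ge t$, then $f$ and $f_t$ have the same value and gradient at $x$. Fix a seed for which the method succeeds with probability at least $2/3$ on the random problem. Call the staged run *exceptional* if, for some $s\le T$, an objective call answered in one of the stages $1,\dots,s$ has $z_s\in\mathcal C_{\xi_s}$.

The calls answered in these stages are independent of $\xi_s$. For a fixed unit vector $\hat z$, the spherical cap bound [1, Lemma 2.2] gives $\Pr(\xi_s^T\hat z>\frac12)\le e^{-p/8}$. So the staged run is exceptional with probability at most $N_fTe^{-p/8}\le1/10$.

If the staged run is not exceptional, induction on the calls shows that it coincides with the actual run. If it also returns an acceptable point, then (12) shows that its last objective call is answered after stage $T$ is completed. Thus all stages are completed with probability at least $2/3-1/10$. Lemma 2 gives

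$$8N_g+8\ell N_f+32wN_c\ge mT/2 ,$$

and the result follows from $T\ge2^{-600\beta-1}\Lambda$. □

## 5 Consequences for subspace SQP methods

Let $N_*(S)$ be the least value of $N_f+N_g+mN_c$ among methods with $S$ bits that solve the given case.

**Corollary 1** *Suppose that $\Lambda\le m$ and that $S$ satisfies the requirement of Theorem 1. In Case I, if $\Lambda\ge136\beta$, then*

$$N_*(S)=\Theta(m\Lambda/\beta).$$

*In Case II, if $\Lambda\ge2^{600\beta}$ and $n\ge\Lambda\ln(m\Lambda)$, then*

$$2^{-600\beta-8}\,m\Lambda\le N_*(S)\le3C\,2^{-\beta/C}\,m\Lambda .$$

*Proof* Combine Theorems 1–3, using $w\le m$ and $\ell<2$. In Case I, a method with $N_f>2^{m-2}$ already has $N_f\ge m\Lambda$. □

For example, take Case II with $\Lambda=m$ and $n=\lceil8m\ln m\rceil$, and let $m\to\infty$. Then $N_*(S)=\Theta(m^2)$ throughout the range $2Cn\ln n\le S\le mn$. The cost is still $m^{2-o(1)}$ when $S\ge mn$ and $S=o(mn\ln m)$. By Theorem 1, it falls to $O(m)$ with $O(mn\ln m)$ bits.

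The small weight of residual calls lets us treat methods that inspect all constraint violations at every iteration.

**Corollary 2** *In Case II, let $2^{1200}\le\Lambda\le m$ and $n\ge\Lambda\ln(m\Lambda)$. Suppose that a method stores $rn$ numbers of $b$ bits each, where $1\le rb\le m$. Suppose also that each iteration makes at most $\bar m$ gradient calls, $s$ objective calls and $s$ residual calls. To solve Case II, the method needs in the worst case*

$$\Omega\Big(\frac{m\Lambda}{\bar m+s+s\,rb\,m/n}\Big)$$

*iterations.*

*Proof* Apply Theorem 3 with $\beta\le2$, $\ell<2$ and $w=rb\,m/n$. □

The method of [11] for many constraints has this form, with $r=O(\bar m)$ and a bounded number of backtracking trials. Its Lagrangian gradients need no further gradient calls during the iterations, because for linear constraints $A\lambda_k$ can be updated from the selected gradients.

For fixed $b$ and $s$, and with $r=O(\bar m)$, Corollary 2 gives $\Omega(\Lambda m/\bar m)$ iterations. Full-space SQP with $B_k=LI$ and unit steps is the projected gradient method and needs $O(\Lambda)$ iterations. Thus reducing the number of constraints in (2) by the factor $m/\bar m$ increases the worst-case iteration count by at least the same order. No other choice of subspace, quasi-Newton update, merit function or selection rule within these limits avoids this.

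The argument also covers prescribed sketches of the constraints. Suppose that a gradient call may return the value and gradient of $\mu^Tc$ for any $\mu$ in a list of $M$ vectors. The list is fixed in advance and may be random. In the proof of Lemma 2, replace the vectors $e_j$ by this list, and allow a cheap stage only $m/(8\ln(e+M/m))$ gradient calls. By (10) there are still at most $2^m$ sets $J$. Hence Theorems 2 and 3 remain true with $N_g$ multiplied by $\ln(e+M/m)$.

## 6 Conclusion

We have determined how memory affects the evaluation complexity of smooth optimization with orthonormal linear constraints whose gradients are obtained individually. In the ranges of Corollary 1, the bounds match up to a constant in the strongly convex case. In the nonconvex case they match up to a constant for $S\le mn$, and up to the constant in the exponent for larger $S$. A worst-case saving of more than a constant factor requires memory comparable to the whole Jacobian.

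The hard Jacobians are dense, and the model does not offer products $A\lambda$ with adaptively chosen $\lambda$ at unit cost. One such product and one residual call would perform a projection. Sparsity and cheap adjoint products are therefore two ways in which a subspace method may escape these bounds. The dependence on the condition number of a convex objective remains open, as does the need for the logarithmic weight on objective calls in Theorem 3.
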